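# Fast Matrix Completion Without the Condition Number: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardt and Wootters showed that an incoherent, approximately low-rank matrix can be completed in time nearly linear in its dimension, from a number of entries that grows only logarithmically with its condition number. We give a short proof of their guarantee, noise included, by means of a simpler algorithm.

The proof has one inductive hypothesis. Its main step combines the matrix Bernstein inequality with a four-term identity for the Nyström approximation. It needs neither a decomposition of the spectrum into blocks nor entrywise perturbation theory for singular vectors. The resulting sample bound is quadratic in the rank and free of spectral gaps.

## 1 Introduction

In Matrix Completion one sees random entries of a matrix that is close to low rank, and must estimate the rest. Nuclear norm minimization needs very few entries [CR09, Rec11, Che15], but it calls for solving a semidefinite program. Iterative methods that store only thin factors are much faster. Their first analyses [KMO10, JNS13, Hardt14], however, required a number of samples polynomial in the condition number $\sigma_1/\sigma_k$, where $k$ is the target rank.

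Hardt and Wootters [HW14] reduced this dependence to a logarithm, even in the presence of deterministic noise. Their algorithm, SoftDeflate, locates gaps in the spectrum and adds singular vectors block by block. It keeps them incoherent by random rotation, truncation, medians and Gaussian smoothing. The analysis is a nested induction with six hypotheses, built on [Hardt14]. Later spectral algorithms [JN15, CGJ17, CLY26, Hariri26] use fewer samples. They rest on a different hard step, which is to control the individual rows and entries of a spectral approximation to a random matrix.

> **Main Problem:** Can the guarantee of [HW14] be proved knowing nothing about a computed SVD except its error in spectral norm?

We show that it can. The theorem of [HW14] is phrased as a guarantee for SoftDeflate. We obtain that guarantee, under the same hypotheses and with no additional input, for a different algorithm. We make no claim about the iterates of SoftDeflate itself.

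### 1.1 Our Results

Consider first an $n\times n$ matrix $M=U\Sigma V^T$ of rank $k$, each of whose entries is revealed independently with probability $p$. Assume that its singular vectors are $\mu$-incoherent:
$$
\|e_i^TU\|_2^2\le \frac{\mu k}{n}\quad\text{and}\quad \|e_i^TV\|_2^2\le \frac{\mu k}{n}\qquad\text{for all } i. \tag{1}
$$
Our algorithm finds a factorization of rank at most $k$ with $\|M-XY^T\|\le\varepsilon\|M\|$ from
$$
pn^2=O\big(n\mu k^2\log n\,\log(n\sigma_1/\sigma_k)\big)
$$
entries, however small $\varepsilon$ is. The running time is nearly linear in $k\cdot pn^2$.

**Noisy Matrix Completion.** In general we sample $A=M+N$, where $M$ is a best rank-$k$ approximation of $A$. We assume that, for a known $\Delta$ and all $i,j$,
$$
\|N\|_F\le\Delta,\qquad \|e_i^TN\|_2^2,\ \|Ne_j\|_2^2\le\frac{\mu\Delta^2}{n},\qquad |N_{ij}|\le\frac{\mu\Delta}{n}. \tag{2}
$$
The hypotheses of [HW14], where $A$ is symmetric, imply (1) and (2) with $\mu=\mu^*$. With $O(n\mu k\log n\,(\Delta/\varepsilon\sigma_1)^2)$ further samples we reach the conclusion of that paper,
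$$
\|A-XY^T\|\le(1+o(1))\|N\|+\varepsilon\|M\|.
$$
Theorem 1 gives the precise statement, and Remark 2 compares the two sample bounds.

## 2 Preliminaries

### 2.1 Technical Overview

**Sampling the residual.** Given an estimate $B$ of $M$, a fresh sample of $A-B$ gives an unbiased estimate $Z$ of $A$. Suppose that $M-B$ has spectral norm at most $s$, and that its rows, columns and entries are as small as those of an incoherent matrix of norm $s$. Then Bernstein's inequality makes $\|Z-A\|$ a small fraction of $s$, regardless of $\|M\|$. As long as $s$ is above the noise level, a truncated SVD $LDR^T$ of $Z$ is therefore much closer to $M$ than $s$.

**Why this cannot simply be repeated.** The new error is known to be small only in spectral norm, while the next round needs its rows and entries to be small too. Proving this directly is delicate, because $L$ and $R$ depend on every entry of $Z$.

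**Rebuilding the estimate.** We do not keep $LDR^T$. Instead we use a second sample to estimate the two products $X\approx MR$ and $Y\approx M^TL$, and continue with $XD^{-1}Y^T$. Every term in the error of this matrix begins and ends with either $M$ or a sampling error of $X$ or $Y$. These factors have small rows: $M$ is incoherent, and each row of a sampling error is a sum of independent vectors. The matrices $L$ and $R$ occur only in the middle, where spectral bounds suffice.

**Heavy rows.** To estimate $MR$, we compute $BR$ exactly and sample $(A-B)R$, omitting the few heavy rows of $R$ from the sampled part only. The omitted rows are multiplied by the residual rather than by $M$, so the condition number does not enter.

**Noise and accuracy.** We halve $s$ until it is of order $\Delta+\varepsilon\sigma_1$, and finish with one spectral step. This already proves the theorem with $\log(n/\varepsilon)$ rounds. To make the sample size independent of $\varepsilon$ when $N=0$, we add a shortcut that reuses a single sample once $s$ is far below $\sigma_k$.

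### 2.2 Further Discussion of Related Work

The residual update is that of Singular Value Projection [JMD10]. Jain and Netrapalli [JN15] analyzed a stagewise version for exact completion. They control the entrywise error by expanding eigenvectors in powers of the sampling noise and bounding each power. Cherapanamjeri, Gupta and Jain [CGJ17] sharpened this by a combinatorial moment argument and allowed sparse corruptions. The shortcut, including the return to fresh samples afterwards, is an idea of [JN15]. Our Lemma 3 is a variant of their Lemma 2.

The closest work is by Cai, Lu and You [CLY26]. Their multiscale initialization already uses the norm $\|\cdot\|_\sharp$ below (up to constants), fresh samples of the residual, and a geometrically decreasing singular value threshold. Tracking row and column norms along with entries goes back to Chen [Che15]. The estimate kept in [CLY26] is the thresholded SVD itself, so the crux there is a $\sharp$-norm perturbation theorem for that SVD (their Theorem 4.3, supported by a separate appendix). Our Lemmas 4 and 5 make such a theorem unnecessary, and this is the contribution of the present paper.

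The price is a factor $k$: for exact completion, [CLY26] needs only $O(n\mu k\log n\log(n\sigma_1/\sigma_k))$ samples. Hariri [Hariri26] reaches the optimal $O(n\mu k\log n)$ through an expansion in powers of the sampling mask. Both results are stated for $N=0$. Kelner et al. [KLLST23] allow arbitrary noise by alternating partial completion with a repair procedure. They obtain Frobenius error $k^{1.5+o(1)}\Delta$, which is a different guarantee.

The expression $XD^{-1}Y^T$ is a generalized Nyström approximation with a truncated core [GTZ97, Nak20]. A similar expression serves as the retraction in the local phase of [CLY26]. Applying one sample to singular vectors computed from another is familiar from [McS01], and singular vectors are clipped in [JNS13, HW14].

### 2.3 Notation

We write $\|\cdot\|$ for the spectral norm and $\sigma_i=\sigma_i(A)$, and assume $n\ge2$ and $\sigma_1>0$. A matrix is *orthonormal* if its columns are. A *batch of rate $\rho$* is a set $\Omega\subseteq[n]^2$ that contains each pair independently with probability $\rho$. The operator $P_\Omega$ multiplies the entries in $\Omega$ by $1/\rho$ and sets the others to zero.

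Put $\beta=\sqrt{\mu k/n}$. Since (1) forces $\mu\ge1$, we have $\beta\ge n^{-1/2}$. A *test vector* is either a unit vector in $\mathbb R^n$ or one of the vectors $e_i/\beta$. Taking maxima over test vectors, define
$$
\|E\|_\sharp=\max_{x,y}|x^TEy|,\qquad \|G\|_\flat=\max_x\|x^TG\|_2 .
$$
Thus $\|E\|_\sharp\le1$ says that $\|E\|\le1$, that all rows and columns have length at most $\beta$, and that all entries are at most $\beta^2$ in absolute value. Likewise, $\|G\|_\flat\le1$ says that $\|G\|\le1$ and all rows have length at most $\beta$. The definitions give
$$
\|GKH^T\|_\sharp\le\|G\|_\flat\,\|K\|\,\|H\|_\flat,\qquad \|E\|\le\|E\|_\sharp\le n\|E\|, \tag{3}
$$
and $\|ER\|_\flat\le\|E\|_\sharp$ for orthonormal $R$. By (1), (2) and (3),
$$
\|U\|_\flat,\ \|V\|_\flat\le1,\qquad \|M\|_\sharp\le\sigma_1,\qquad \|N\|_\sharp\le\Delta. \tag{4}
$$

## 3 Algorithms and Results

Fix $q=40\cdot300^3\,k\beta^2\log n$, and note that $q\ge1/n$. We have not optimized constants. Matrices of rank at most $k$ are always stored as factors.

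**Algorithm 1: Complete.**
*Input:* the entries of $A$ on a batch $\Omega$ of rate $p$; parameters $k,\mu,\Delta,\varepsilon,\alpha$.

1. Draw batches $\Omega_0,\Omega_1$ of rate $p/3$.
2. Set $B\leftarrow0$, $\ s\leftarrow2\|P_{\Omega_0}(A)\|_F$, and $\tau\leftarrow\max\{300\Delta,\ \varepsilon s/(3\sqrt n)\}$.
3. While $s>\tau$:
   - *(Shortcut.)* If $n^2\tau<s\le\sigma_k(B)/(100n^4)$, draw one batch $\Omega_*$ of rate $q$, perform $B\leftarrow\mathrm{Reuse}(B,\Omega_*)$ a total of $\lceil\log_2(s/\tau)\rceil$ times, and set $s\leftarrow n^2\tau$.
   - Otherwise set $B\leftarrow\mathrm{Halve}(B,s)$ and $s\leftarrow s/2$.
4. Return the factors $X,Y$ of $\mathrm{LowRank}(B+P_{\Omega_1}(A-B),\alpha)$.

**Remark 1.** To *draw* a batch is to extract it from $\Omega$, independently of all earlier batches. Appendix A shows that this is possible while the rates sum to at most $p$. The algorithm aborts if it would exceed this budget.

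### 3.1 Overview of Subroutines

$\mathrm{LowRank}(Z,\alpha)$ is ordinary subspace iteration (Appendix B.3). With high probability it returns a matrix of rank at most $k$ within spectral distance $(1+\alpha)\sigma_{k+1}(Z)$ of $Z$. The other two subroutines follow.

**Algorithm 2: $\mathrm{Halve}(B,s)$.**

1. Draw batches $\Omega',\Omega''$ of rate $q$.
2. Let $LDR^T$ be the SVD of $\mathrm{LowRank}(B+P_{\Omega'}(A-B),1)$, keeping only the singular values that are at least $s/30$.
3. Obtain $\bar L,\bar R$ from $L,R$ by zeroing all rows of length greater than $300\beta\sqrt k$.
4. With $S=P_{\Omega''}(A-B)$, set $X=BR+S\bar R$ and $Y=B^TL+S^T\bar L$.
5. Return $XD^{-1}Y^T$. (This is $0$ if no singular value was kept.)

**Algorithm 3: $\mathrm{Reuse}(B,\Omega_*)$.**

1. Set $Z=B+P_{\Omega_*}(A-B)$.
2. Let $\Pi$ be the orthogonal projection onto the row space of $B$, and $\Pi'$ the one onto the column space of $Z\Pi$.
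3. Return $\Pi'Z$.

### 3.2 Statement of the main theorem

**Theorem 1.** *Let $A=M+N$ satisfy (1) and (2), let $\varepsilon,\alpha\in(0,1]$, and put $\kappa=\min\{\sigma_1/\sigma_k,\ 1/\varepsilon\}$ and $\eta=\Delta/(\varepsilon\sigma_1)$. Suppose that*
$$
p\ \ge\ C\,\frac{\mu k\log n}{n}\Big(k\log(n\kappa)+\eta^2\Big) \tag{5}
$$
*for a sufficiently large absolute constant $C$. Then, with probability at least $1-1/n$, Algorithm 1 returns $X,Y$ with at most $k$ columns such that*
$$
\|A-XY^T\|\le(1+\alpha)\|N\|+\varepsilon\|M\|.
$$
*Its expected running time is $O\big(kpn^2(\alpha^{-1}\log n+\log(1/\varepsilon))\big)$.*

**Remark 2 (Comparison with [HW14]).** The sampling rate allowed by Theorem 1 of [HW14] is
$$
C\,\frac{k^9}{(\gamma^*)^3n}\,\Lambda\,(1+\eta^2)\,(\mu_0+\mu k\log n)\log^2n,\qquad \Lambda=\log\frac{k\sigma_1}{\sigma_k+\varepsilon\sigma_1}.
$$
Here $\gamma^*\le1$ is a gap parameter and $\mu_0>0$ is a further coherence parameter. We read $\Lambda$ as at least $1$, since the formula is negative for $k=1$.

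Because $\kappa\le2\sigma_1/(\sigma_k+\varepsilon\sigma_1)$, we have $\log(n\kappa)=O(\Lambda\log n)$. The right side of (5) is therefore $O(\mu k^2\Lambda(1+\eta^2)\log^2n/n)$, which is smaller by a factor of order at least $k^8\log n/(\gamma^*)^3$. The choice $\alpha=1/(k^3\lceil\log n\rceil)$ gives the factor $1+o(1)$. It also gives running time $\mathrm{poly}(k)\,pn^2$, up to logarithms of $n/\varepsilon$.

Two cases are trivial. If $\varepsilon>1$, the zero matrix meets the guarantee. If (5) exceeds $1$ and all entries are revealed, $\mathrm{LowRank}(A,\alpha)$ does.

**Remark 3 (Role of the shortcut).** Without the shortcut, the same proof gives Theorem 1 with $\kappa=1/\varepsilon$, and Lemma 3 and Section 6 can be omitted. When $N=0$, the last epoch of SoftDeflate also takes a number of fresh batches that grows with $\log(1/\varepsilon)$. The bound displayed in the theorem of [HW14] does not grow in this way, and we include the shortcut in order to match it.

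### 3.3 Running Time

We count exact real operations and charge $O(nk^2)$ for a QR factorization or SVD of an $n\times k$ matrix. For a batch of rate $\rho\ge k/n$, forming the sampled residual costs $O(k\rho n^2)$ in expectation. So does multiplying $Z$ or $Z^T$ by an $n\times k$ matrix.

Every batch except $\Omega_*$ takes part in $O(\alpha^{-1}\log n)$ such products, and the rates sum to at most $p$. Always $s/\tau\le3\sqrt n/\varepsilon$, so $\Omega_*$ takes part in $O(\log(n/\varepsilon))$ products. For the same reason $O(\log(n/\varepsilon))$ batches are drawn, at cost $O(|\Omega|)$ each. These costs add up to the bound in Theorem 1.

## 4 Proof of Main Theorem

The inductive hypothesis is that, whenever the loop condition is tested,
$$
\operatorname{rank}B\le k\qquad\text{and}\qquad\|M-B\|_\sharp\le s. \tag{H}
$$
Each branch of the loop is handled by one lemma.

**Lemma 2.** *Fix $B$ and $s>300\Delta$ satisfying (H). With probability at least $1-4n^{-10}$, the matrix $B'=\mathrm{Halve}(B,s)$ has rank at most $k$ and $\|M-B'\|_\sharp\le s/2$.*

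**Lemma 3.** *With probability at least $1-n^{-10}$ over $\Omega_*$, the following holds simultaneously for all $B$ of rank at most $k$ and all $h>0$. If*
$$
\|M-B\|_F\le h\qquad\text{and}\qquad 8n\Delta\le h\le\frac{\sigma_k}{99n^3},
$$
*then $B'=\mathrm{Reuse}(B,\Omega_*)$ has rank at most $k$ and $\|M-B'\|_F\le h/2$.*

They are proved in Sections 5 and 6.

### 4.1 Putting it together

We apply each probabilistic statement conditionally on the earlier steps. We assume for now that none fails, and count failures at the end.

*The start.* Let $\delta=1/(1000(1+\eta))$. By (5), the rate $p/3$ suffices for Corollary 7 with this $\delta$. Hence
$$
\|P_{\Omega_0}(A)-A\|\le\delta(\sigma_1+\Delta)\le\sigma_1/2 .
$$
The initial value of $s$ thus lies in $[\sigma_1,3\sqrt n\,\sigma_1]$. So (H) holds for $B=0$ by (4), and
$$
\frac{\varepsilon\sigma_1}{3\sqrt n}\le\tau\le300\Delta+\varepsilon\sigma_1. \tag{6}
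$$

*The induction.* Lemma 2 shows that a call to Halve preserves (H). If the shortcut is taken, Weyl's inequality gives $\sigma_k\ge\sigma_k(B)-s\ge99n^4s$. Also $\|M-B\|_F\le ns$. We may therefore apply Lemma 3 with $h=2^{-j}ns$ for $0\le j<\lceil\log_2(s/\tau)\rceil$, since all these values exceed $n\tau\ge8n\Delta$. Afterwards $\|M-B\|_F\le n\tau$, so $\|M-B\|_\sharp\le n^2\tau$ by (3). This is (H) for the new $s$.

*The number of batches.* The value of $s$ only decreases, so the shortcut is taken at most once. When Halve is called, either $\tau<s\le n^2\tau$, or $100n^4s>\sigma_k(B)\ge\sigma_k-s$. In the second case, using also $s>\tau$ and (6),
$$
\frac{\sigma_1}{101n^4\kappa}<s\le3\sqrt n\,\sigma_1 .
$$
Each call halves $s$, so there are at most $T=O(\log(n\kappa))$ calls. By (5) we have $(2T+1)q\le p/3$, and the algorithm does not abort.

*The last step.* On leaving the loop, (H), (4) and (6) give $\|A-B\|_\sharp\le\tau+\Delta\le301(1+\eta)\varepsilon\sigma_1$. By Corollary 7, the matrix $Z=B+P_{\Omega_1}(A-B)$ satisfies $\|Z-A\|\le\varepsilon\sigma_1/3$. Since $\sigma_{k+1}(Z)\le\|Z-M\|\le\|N\|+\|Z-A\|$, Lemma 9 yields
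$$
\|A-XY^T\|\le\|Z-A\|+(1+\alpha)\big(\|N\|+\|Z-A\|\big)\le(1+\alpha)\|N\|+\varepsilon\sigma_1 .
$$

Finally, $Tq\le1$ implies $T\le n$. The total failure probability is at most $(4T+4)n^{-10}\le1/n$. ∎

## 5 Proof of Lemma 2

The following deterministic lemma turns a spectral bound into a $\sharp$-norm bound. It assumes nothing about the rows of $L$ and $R$, or about the spectrum of $M$.

**Lemma 4.** *Let $L,R$ be orthonormal, and let $D$ be diagonal with diagonal entries at least $\lambda>0$. If*
$$
\|M-LDR^T\|\le2\lambda,\qquad\|X-MR\|_\flat\le\lambda,\qquad\|Y-M^TL\|_\flat\le\lambda,
$$
*then $\|XD^{-1}Y^T-M\|_\sharp\le15\lambda$.*

*Proof.* Put $W=M-LDR^T$. The matrices
$$
MRD^{-1}=L+WRD^{-1}\qquad\text{and}\qquad D^{-1}L^TM=R^T+D^{-1}L^TW
$$
have spectral norm at most $3$. Since $(I-LL^T)M=(I-LL^T)W$, the first formula also gives
$$
F:=MRD^{-1}L^TM-M=-(I-LL^T)W+WR\,(D^{-1}L^TM).
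$$
Hence $\|F\|\le2\lambda+6\lambda=8\lambda$. Now write $X=MR+G$ and $Y=M^TL+H$, and expand, using $M=UU^TM=MVV^T$:
$$
XD^{-1}Y^T-M=U\,(U^TFV)\,V^T+G\,(D^{-1}L^TMV)\,V^T+U\,(U^TMRD^{-1})\,H^T+G\,D^{-1}H^T .
$$
By (3) and (4), the four terms have $\sharp$-norm at most $8\lambda$, $3\lambda$, $3\lambda$ and $\lambda$. ∎

The next lemma supplies $X$ and $Y$.

**Lemma 5.** *Let $\delta=1/300$. Fix $E\in\mathbb R^{n\times n}$ and an orthonormal $R$ with at most $k$ columns. Obtain $\bar R$ by zeroing the rows of $R$ longer than $\beta\sqrt k/\delta$. For a batch $\Omega$ of rate $q$, with probability at least $1-n^{-10}$,*
$$
\|P_\Omega(E)\bar R-ER\|_\flat\le2\delta\|E\|_\sharp .
$$

*Proof.* Scale so that $\|E\|_\sharp=1$. Since $\|R\|_F^2\le k$, the set $J$ of zeroed rows has $|J|\le\delta^2/\beta^2$. For a test vector $x$, each coordinate of $x^TE$ is at most $\beta$ in absolute value. Therefore
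$$
\|x^TE(R-\bar R)\|_2\le\beta\sqrt{|J|}\le\delta .
$$

It remains to show that $G=(P_\Omega(E)-E)\bar R$ has $\|G\|_\flat\le\delta$. Corollary 7 and $\|\bar R\|\le1$ give $\|G\|\le\delta$. For the rows, let $\xi_{ij}$ be the indicator of $(i,j)\in\Omega$. Then
$$
\beta^{-1}e_i^TG=\sum_j\Big(\frac{\xi_{ij}}q-1\Big)K_j,\qquad K_j=\beta^{-1}E_{ij}\,e_j^T\bar R .
$$
We have $\|K_j\|\le\beta\|e_j^T\bar R\|_2$, so $\|K_j\|\le\beta^2\sqrt k/\delta$ and $\sum_j\|K_j\|^2\le k\beta^2$. Lemma 6 with $b=k\beta^2/\delta$ bounds the sum by $\delta$. We have used $n+1$ events, each failing with probability at most $n^{-12}$. ∎

*Proof of Lemma 2.* Let $\delta=1/300$, $\lambda=s/30$ and $E=A-B$. Then $\Delta\le\delta s$ and $\|E\|_\sharp\le2s$. By Corollary 7, the matrix $Z=B+P_{\Omega'}(E)$ satisfies
$$
\sigma_{k+1}(Z)\le\|Z-M\|\le2\delta s+\Delta\le s/100 .
$$
By Lemma 9, $\mathrm{LowRank}(Z,1)$ is within $3s/100\le\lambda$ of $M$. Discarding its singular values below $\lambda$ gives $\|M-LDR^T\|\le2\lambda$.

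The batch $\Omega''$ is independent of $L$ and $R$, and
$$
X-MR=\big(P_{\Omega''}(E)\bar R-ER\big)+NR .
$$
Lemma 5 gives $\|X-MR\|_\flat\le4\delta s+\Delta\le\lambda$. The transposed argument gives $\|Y-M^TL\|_\flat\le\lambda$. By Lemma 4, $\|M-B'\|_\sharp\le15\lambda=s/2$. The rank of $B'$ is at most that of $D$, and each of the four events used fails with probability at most $n^{-10}$. ∎

## 6 Proof of Lemma 3

Let $\mathcal T^\perp(E)=(I-UU^T)E(I-VV^T)$ and $\mathcal T=I-\mathcal T^\perp$. These are orthogonal projections for the Frobenius inner product. The only random event we need is the standard bound [CR09, Rec11]
$$
\|\mathcal T(I-P_{\Omega_*})\mathcal T(E)\|_F\le\tfrac18\|E\|_F\qquad\text{for all }E. \tag{7}
$$
To prove it, let $t_{ij}=\mathcal T(e_ie_j^T)$, and let $K_{ij}$ be the operator $E\mapsto\langle t_{ij},E\rangle t_{ij}$. By (1), $\|K_{ij}\|=\|t_{ij}\|_F^2\le2\beta^2$. Also $\sum K_{ij}=\mathcal T$, so $\|\sum K_{ij}^2\|\le2\beta^2$. Lemma 6 with $b=2\beta^2$ and $\delta=1/8$ gives (7).

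Now fix $B$ and $h$, and put
$$
W=Z-M=(I-P_{\Omega_*})(B-M)+P_{\Omega_*}(N).
$$
Both $P_{\Omega_*}$ and $I-P_{\Omega_*}$ multiply each entry by a number of absolute value at most $1/q\le n$. Hence $\|W\|_F\le nh+n\Delta\le w$, where $w=2nh$. We will show that $B'-M$ equals $\mathcal T(W)$ up to second-order terms.

*The two projections.* Since $B\Pi=B$, we have $\|M(I-\Pi)\|\le h$. Since $(I-\Pi')Z\Pi=0$, we have
$$
\|(I-\Pi')M\|=\big\|(I-\Pi')\big(M(I-\Pi)-W\Pi\big)\big\|\le2w .
$$
Both projections have rank at most $k$, and $2w<\sigma_k$. So Lemma 8 gives
$$
\|\Pi-VV^T\|\le h/\sigma_k,\qquad\|\Pi'-UU^T\|\le2w/\sigma_k. \tag{8}
$$

*The second-order terms.* With $M^+=V\Sigma^{-1}U^T$,
$$
Z-B'=(I-\Pi')Z(I-\Pi)=(I-\Pi')M\,M^+\,M(I-\Pi)+(I-\Pi')W(I-\Pi).
$$
The first summand has spectral norm at most $2wh/\sigma_k\le w^2/\sigma_k$. By (8), the second is within $3w^2/\sigma_k$ of $\mathcal T^\perp(W)$. Since $B'-M=W-(Z-B')$, it follows that
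$$
\|B'-M-\mathcal T(W)\|_F\le4\sqrt n\,w^2/\sigma_k\le16n^3h^2/\sigma_k .
$$

*The first-order term.* From $B=B\Pi$ and $(I-UU^T)M=0$ we get
$$
\mathcal T^\perp(B-M)=(I-UU^T)(B-M)\,\Pi\,(I-VV^T).
$$
By (8), this has Frobenius norm at most $h^2/\sigma_k$. In the definition of $W$, split $B-M$ into its $\mathcal T$ and $\mathcal T^\perp$ parts, and apply (7) to the former:
$$
\|\mathcal T(W)\|_F\le h/8+nh^2/\sigma_k+n\Delta .
$$
Altogether, $\|B'-M\|_F\le h/4+17n^3h^2/\sigma_k\le h/2$. The rank of $B'$ is at most that of $\Pi'$. ∎

## A Drawing batches from $\Omega$

As in [HW14], batches are allowed to overlap. Keep a pool of indices, initially $\Omega$. To draw a batch of rate $\rho$ from a pool of rate $\rho+\rho'$, treat the indices of the pool independently. Send each one to the batch only, to the new pool only, or to both, with respective probabilities
$$
\frac{\rho(1-\rho')}{\rho+\rho'},\qquad\frac{\rho'(1-\rho)}{\rho+\rho'},\qquad\frac{\rho\rho'}{\rho+\rho'} .
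$$
These sum to at most $1$, and with the remaining probability the index is discarded. The batch and the new pool are then independent, with rates $\rho$ and $\rho'$. The algorithm uses the pool only through these draws, so each batch is independent of all earlier steps.

## B Standard tools

### B.1 Matrix concentration

The matrix Bernstein inequality [Tro12, Theorem 1.6] states the following. Let $S_a$ be finitely many independent, mean-zero $d_1\times d_2$ matrices with $\|S_a\|\le r$. If $\|\sum\mathbb E S_aS_a^T\|$ and $\|\sum\mathbb E S_a^TS_a\|$ are at most $v$, then for all $t>0$,
$$
\Pr\Big[\big\|\textstyle\sum_aS_a\big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\dfrac{t^2/2}{v+rt/3}\Big).
$$

**Lemma 6.** *Let $K_a$ be fixed matrices of a common size, with both dimensions at most $n^2$. Suppose that $\max_a\|K_a\|$, $\|\sum K_aK_a^T\|$ and $\|\sum K_a^TK_a\|$ are at most $b$. Let $0<\delta\le1$, and let $\xi_a$ be independent Bernoulli variables with mean $\rho\ge40b\delta^{-2}\log n$. Then $\|\sum_a(\xi_a/\rho-1)K_a\|\le\delta$ with probability at least $1-n^{-12}$.*

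*Proof.* Take $r=v=b/\rho$ and $t=\delta$. The failure probability is at most $2n^2\exp(-3\delta^2\rho/(8b))\le2n^{-13}$. ∎

**Corollary 7.** *Fix $E\in\mathbb R^{n\times n}$ and $0<\delta\le1$. For a batch $\Omega$ of rate at least $40\beta^2\delta^{-2}\log n$, we have $\|P_\Omega(E)-E\|\le\delta\|E\|_\sharp$ with probability at least $1-n^{-12}$.*

*Proof.* Scale so that $\|E\|_\sharp=1$, and take $K_{ij}=E_{ij}e_ie_j^T$. The two sums in Lemma 6 are diagonal, and their entries are the squared row and column lengths of $E$. So $b=\beta^2$ is admissible. ∎

### B.2 Projections

**Lemma 8.** *If $\Pi$ is an orthogonal projection of rank at most $k$ and $\|(I-\Pi)M\|\le u<\sigma_k$, then $\|\Pi-UU^T\|\le u/\sigma_k$. The same holds with $M^T,V$ in place of $M,U$.*

*Proof.* We have $\|(I-\Pi)U\|=\|(I-\Pi)MV\Sigma^{-1}\|\le u/\sigma_k<1$, so $\Pi$ has rank exactly $k$. For projections of equal rank, $\|\Pi-UU^T\|=\|(I-\Pi)U\|$ [GV13, Theorem 2.5.1]. ∎

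### B.3 Subspace iteration

$\mathrm{LowRank}(Z,\alpha)$ draws a standard Gaussian $\Gamma\in\mathbb R^{n\times k}$ and sets $\ell=\lceil22\alpha^{-1}\log n\rceil$. It computes an orthonormal basis $X$ of the range of $(ZZ^T)^\ell\Gamma$, and returns $XY^T$ with $Y=Z^TX$. The following bound is well known (compare [HMT11]).

**Lemma 9.** *For fixed $Z\in\mathbb R^{n\times n}$ and $0<\alpha\le1$, we have $\|Z-XY^T\|\le(1+\alpha)\sigma_{k+1}(Z)$ with probability at least $1-n^{-10}$.*

*Proof.* Work in an orthonormal eigenbasis of $ZZ^T$, ordered by decreasing eigenvalue. Let subscripts $1$ and $2$ denote the first $k$ and the remaining coordinates.

Each row of $\Gamma_1^{-1}$ has length $1/d$, where $d$ is the distance from one column of $\Gamma_1$ to the span of the others. This distance is distributed as the absolute value of a standard Gaussian, so $\Pr[d<n^{-12}]\le n^{-12}$. Thus $\|\Gamma_1^{-1}\|\le n^{13}$ except with probability $n^{-11}$. By Markov's inequality, $\|\Gamma_2\|_F\le n^7$ except with probability $n^{-12}$.

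Let $x$ be any unit vector with $X^Tx=0$, and put $y=(ZZ^T)^\ell x$. Then $\Gamma_1^Ty_1+\Gamma_2^Ty_2=0$, so $\|y_1\|_2\le n^{20}\|y_2\|_2$. Also $\|y_2\|_2\le\sigma_{k+1}(Z)^{2\ell}$. By Jensen's inequality,
$$
\|Z^Tx\|_2^{2\ell}\le x^T(ZZ^T)^\ell x\le\|y\|_2\le n^{22}\sigma_{k+1}(Z)^{2\ell}.
$$
Take $2\ell$-th roots and use $n^{11/\ell}\le e^{\alpha/2}\le1+\alpha$. The maximum of $\|Z^Tx\|_2$ over all such $x$ is $\|(I-XX^T)Z\|=\|Z-XY^T\|$. ∎
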